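\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eqP}{\stackrel{\mathrm{P}}{\simeq}}

\title{A short proof of dynamical mean field theory\\
for stochastic gradient descent methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gerbelot, Troiani, Mignacco, Krzakala and
Zdeborov\'a that first-order methods on Gaussian data obey the discrete-time
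equations of dynamical mean-field theory (DMFT). The proof covers matrix-valued
iterates, non-separable pseudo-Lipschitz updates, and random separable updates of
polynomial growth. It rests on one observation: a tall Gaussian matrix multiplied by
an approximate square root of a covariance behaves like a sample with that
covariance, even when the square root depends on the matrix. The memory kernels then
come from the chain rule. No Gram matrix is inverted, so singular covariances need
no separate treatment, and the usual non-degeneracy assumption and perturbation
argument both disappear.
\end{abstract}

\section{Introduction}

Gradient descent and its stochastic variants visit the same data many times. Their
iterates are therefore correlated with the data, and in high dimension this
correlation matters at leading order. Dynamical mean-field theory (DMFT), which comes
from the physics of spin glasses \cite{SZ82}, accounts for it by replacing each
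multiplication by the data matrix with a Gaussian noise plus a linear memory term. It
was applied to stochastic gradient descent (SGD) in \cite{MKUZ20}.

The typical setting is the minimization of an empirical risk $\mathcal L(Xw)+F(w)$
over $w\in\R^{d\times q}$ by the iteration
\begin{equation}\label{eq:gd}
w^{t+1}=w^t-\gamma\big(X^\top\nabla\mathcal L^t(Xw^t)+\nabla F(w^t)\big).
\end{equation}
Here $X\in\R^{n\times d}$ is Gaussian, $\mathcal L^t$ is the loss on the current
mini-batch, and $n,d$ grow proportionally with $q$ fixed. Gerbelot, Troiani,
Mignacco, Krzakala and Zdeborov\'a \cite{GTMKZ} established the DMFT equations for a
large family of iterations containing \eqref{eq:gd}. They regress each iterate on the
earlier ones, find the limits of the regression coefficients, and check that these
coefficients cancel from the final equations. This is done once for $X$ and once for
$X^\top$. It requires invertible Gram matrices, an assumption that must then be
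removed by perturbing both the algorithm and the DMFT equations.

We prove the same theorem without computing regression coefficients. The argument has
three steps.
\begin{enumerate}
\item Write the matrices that have been multiplied by $X$ (or by $X^\top$) as
$\sqrt d\,EA$, where $E$ has orthonormal columns and $A$ is a small random square
matrix. The noise that they generate is $ZA$, with $Z$ standard Gaussian.
\item Asymptotically, observables of $ZA$ depend on $A$ only through the Gram matrix
$A^\top A$, whatever the dependence between $A$ and $Z$. So $A$ need not converge or
be invertible.
\item Gaussian integration by parts in $Z$ produces a factor $A$, which recombines
with $\sqrt d\,E$ to give the past iterates. This is the memory term.
\end{enumerate}

\section{Related works}

Gaussian conditioning was introduced for approximate message passing (AMP) in
\cite{Bol14,BM11}. It was extended to matrix-valued and non-separable updates in
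\cite{JM13,BMN20,GB21}, where singular covariances are handled by perturbation. DMFT
equations can be deduced from such results by a change of variables
\cite{CMW20,CCM21,MW22}, but the work then lies in the AMP theorem.

The simplest direct proof we know is the coupling of Reeves \cite{Ree25}, which also
uses Gram--Schmidt frames and gives dimension-free error bounds for non-separable
updates. These bounds assume Lipschitz updates and a positive definite covariance,
and they involve the inverses of the covariance and of its Cholesky factor. To reach
the theorem of \cite{GTMKZ} from them, one must still localize the updates and remove
the non-degeneracy assumption. Our proof needs neither step, and it never compares an
empirical Cholesky factor with a deterministic one. In exchange, it gives no rate.

Several of our ingredients are borrowed. Lemma~\ref{lem:dec} is a version of the
decompositions of Lu \cite{Lu21} and of Li and Wei \cite{LW22,LW24}; see also
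\cite{Ree25}. For AMP with coordinatewise denoisers, Li and Wei also use
concentration uniformly over the random coefficients of the decomposition, together
with Stein's lemma. What we add is the comparison with the set of \emph{all} square
roots of the covariance (Lemma~\ref{lem:root}), and the fact that this alone closes
the induction for general dynamics with memory. Separable nonlinearities of
polynomial growth are treated without rank assumptions in the theory of tensor
programs \cite[Theorem~E.15]{Yang20}. Our bookkeeping of errors up to factors
$d^{\varepsilon}$ in Appendix~\ref{app:mom} is in the spirit of \cite{YL23}.

Other routes to DMFT use leave-one-out or cavity expansions \cite{Han25,DGPZ26}, or
Gaussian comparison \cite{CCPV25,Pan26,Bos26}. They yield results that we do not
address, such as universality, rates or saddle-point updates, with heavier tools.
Among them, \cite{Han25,DGPZ26,Bos26} concern separable updates, and \cite{Pan26}
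passes through a regularized dynamics.

\section{Main result}

Following \cite{GTMKZ}, we consider the iteration
\begin{equation}\label{eq:dyn}
v^{t+1}=h^t(v^0,\dots,v^t)+X^\top g^t(r^t),\qquad r^t=Xw^t,\qquad
w^t=\sum_{s=0}^t v^s,
\end{equation}
with $v^t\in\R^{d\times q}$ and $r^t\in\R^{n\times q}$, over a fixed number of steps.
The functions $g^t$ and $h^t$ may also depend on random vectors $b^t\in\R^n$ and
$c^t\in\R^d$ respectively. We call these the \emph{side information} and omit them
from the notation.

\subsection{Examples of algorithms}

SGD corresponds to $g^t(r)=-\gamma\,\mathrm{diag}(b^t)\nabla\mathcal L(r)$ and
$h^t=-\gamma\nabla F(w^t)$, where $b^t$ has Bernoulli entries. Adding a Gaussian
vector $c^t$ to $h^t$ gives the Langevin algorithm, and adding a multiple of $v^t$
gives Polyak momentum. A well-conditioned data covariance can be absorbed in a
non-separable $h^t$. Nesterov acceleration and planted models are obtained by
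increasing $q$. These reductions are described in \cite[Section~3]{GTMKZ}.

\subsection{Statement of the main theorem}

\paragraph{Notations}
All objects are sequences indexed by $d$, and ``bounded'' means uniformly in $d$. We
write $\norm{V}$ for the Frobenius norm, $V_i$ for the $i$-th row, and $[U\,|\,V]$
for horizontal concatenation. A matrix is \emph{standard Gaussian} if its entries are
i.i.d.\ $\mathcal N(0,1)$. For quantities of fixed size, $U\eqP V$ means that
$U-V\to0$ in probability. For matrices with $n$ or $d$ rows, $U\approx V$ means that
$\norm{U-V}=o_P(\sqrt d)$.

\begin{definition}[pseudo-Lipschitz function]
A sequence of maps $F$, from matrices with $N$ rows to matrices with $M$ rows, is
\emph{pseudo-Lipschitz} (PL) if there are $k\ge1$ and $L$, independent of $d$, such
that for all $x,y$,
\[
\frac{\norm{F(x)-F(y)}}{\sqrt M}\le
L\Big(1+\Big(\frac{\norm x}{\sqrt N}\Big)^{k-1}
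+\Big(\frac{\norm y}{\sqrt N}\Big)^{k-1}\Big)\frac{\norm{x-y}}{\sqrt N}.
\]
Scalar functions have $M=1$, and functions of a single row have $N=M=1$.
\end{definition}

We shall differentiate locally Lipschitz maps $F:\R^{N\times m}\to\R^{N\times q}$ at
a matrix $\xi$ with i.i.d.\ $\mathcal N(0,C)$ rows. We write
$\partial F_i/\partial\xi_i$ for the $m\times q$ matrix whose $(k,l)$ entry is
$\partial F_{il}/\partial\xi_{ik}$. This is the ordinary derivative whenever $F$ is
almost surely differentiable at $\xi$, which by Rademacher's theorem includes every
case where $C$ is invertible. Otherwise we differentiate \emph{along the support}:
we replace $F$ by $F(\,\cdot\,\Pi)$, where $\Pi$ is the orthogonal projector on the
range of $C$. This map is almost surely differentiable at $\xi$, by Rademacher's
theorem on the support of $\xi$.

\paragraph{Assumptions}
\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=.55in]
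\item $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$.
\item The entries of $X$ are i.i.d.\ $\mathcal N(0,1/d)$.
\item The side information is independent of $X$. Each of $[b^0|b^1|\cdots]$ and
$[c^0|c^1|\cdots]$ has i.i.d.\ rows, with a fixed law having moments of all orders.
Moreover, one of the following holds.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item The maps $g^t,h^t$ are PL, jointly in the iterates and the side information,
and their values at the origin have norm $O(\sqrt d)$.
\item The maps $g^t,h^t$ act row by row, through fixed PL functions of the
corresponding rows of the iterates and of the side information, and
$\frac1d\sum_i\norm{v^0_i}^p$ is bounded for every $p\geq1$.
\end{enumerate}
\item $v^0$ is deterministic and $\norm{v^0}=O(\sqrt d)$.
\end{enumerate}

\begin{theorem}[DMFT for first-order methods]\label{thm:main}
Assume (A1)--(A4). Let $C_\theta(t,s)$, $C_g(t,s)$, $R_\theta(t,s)$, $R_g(t,s)$ be
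bounded deterministic $q\times q$ matrices, and put $\Gamma^t=R_g(t,t)$. Let
$u^t\in\R^{d\times q}$ and $\omega^t\in\R^{n\times q}$ be centered Gaussian processes
with i.i.d.\ rows, independent of the side information, such that
$\E[(u_i^t)^\top u_i^s]=C_g(t,s)$ and
$\E[(\omega_i^t)^\top\omega_i^s]=C_\theta(t,s)$. Define $\nu^0=v^0$ and
\begin{align}
\nu^{t+1}&=\theta^t\Gamma^t+h^t(\nu^0,\dots,\nu^t)+\sum_{s<t}\theta^sR_g(t,s)+u^t,
\qquad\theta^t=\sum_{s\le t}\nu^s,\label{eq:nu}\\
\eta^t&=\sum_{s<t}g^s(\eta^s)R_\theta(t,s)+\omega^t.\label{eq:eta}
\end{align}
Suppose that the following equations hold up to terms tending to zero:
\begin{equation}\label{eq:sc}
\begin{aligned}
C_\theta(t,s)&=\frac1d\,\E\big[(\theta^t)^\top\theta^s\big],&
R_\theta(t,s)&=\frac1d\sum_{i=1}^d\E\Big[\frac{\partial\theta^t_i}{\partial u^s_i}\Big]
&&(s<t),\\
C_g(t,s)&=\frac1d\,\E\big[g^t(\eta^t)^\top g^s(\eta^s)\big],\quad&
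R_g(t,s)&=\frac1d\sum_{i=1}^n\E\Big[\frac{\partial g^t_i(\eta^t)}{\partial\omega^s_i}\Big]
&&(s\le t).
\end{aligned}
\end{equation}
Then, for every $t$ and all scalar PL functions $\Psi,\Phi$,
\[
\Psi(w^0,\dots,w^t)\eqP\E\,\Psi(\theta^0,\dots,\theta^t),\qquad
\Phi(r^0,\dots,r^t)\eqP\E\,\Phi(\eta^0,\dots,\eta^t).
\]
Moreover, bounded kernels satisfying \eqref{eq:sc} exactly always exist.
\end{theorem}

\begin{remark}[Comparison with the original statement]\label{rem:comp}
The main theorem of \cite{GTMKZ} is the case where the kernels do not depend on $d$,
so that they are the limits of the right-hand sides of \eqref{eq:sc}. Since
$\eta^t-\omega^t$ is a function of $\omega^0,\dots,\omega^{t-1}$, the derivative in
$\Gamma^t$ is $\partial g_i^t/\partial\eta_i^t$, as it is there. The convergence
assumptions (A5)--(A7) of \cite{GTMKZ} are not needed. We only keep the bound at the
origin in (A3.a), which follows from the finiteness of the second moments appearing
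there.

The random separable updates of \cite{GTMKZ} fall under (A3.a) if they are Lipschitz
and under (A3.b) otherwise. In the latter case we have made explicit a moment
condition on $v^0$. It holds almost surely for the i.i.d.\ sub-Gaussian
initialization used in the proof of \cite{GTMKZ}, and the conclusion is false under
(A4) alone. Appendix~\ref{app:hyp} shows this. It also shows that the limits need not
exist, and that singular covariances require a convention on derivatives.
\end{remark}

\section{Proof}

Subsection~\ref{sec:ex} shows the mechanism on one step, and
subsection~\ref{sec:gen} proves the theorem. Two standard facts, concentration and
Stein's lemma, are proved in Appendix~\ref{app:prob}. Case (A3.b) needs in addition
a moment bound, which is used once and proved in Appendix~\ref{app:mom}.

\paragraph{Notations for the proof}
To treat $X$ and $X^\top$ together, we number the matrix products in the order in
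which they are computed. Let $X_j=X$ for even $j$ and $X_j=X^\top$ for odd $j$. Put
$x_{2t}=w^t$, $x_{2t+1}=g^t(r^t)$ and $y_j=X_jx_j$. For any sequence of matrices,
write
\[
x_{[j]}=[\,\cdots|\,x_{j-4}\,|\,x_{j-2}\,|\,x_j\,]
\]
for the concatenation of the terms up to $j$ with the parity of $j$. It is empty if
$j<0$. As $y_{2t}=r^t$ and $v^{t+1}=h^t(v^0,\dots,v^t)+y_{2t+1}$, iteration
\eqref{eq:dyn} takes the form
\begin{equation}\label{eq:alg}
x_j=f_j(y_{[j-1]}),\qquad y_j=X_jx_j,
\end{equation}
where $f_0=v^0$ and $f_j$ is built from the update functions by sums and
compositions.

Likewise, let $\bar x_j$, $\bar y_j$, $\xi_j$ be $\theta^t$, $\eta^t$, $\omega^t$ for
$j=2t$, and $g^t(\eta^t)$, $\nu^{t+1}-h^t(\nu^0,\dots,\nu^t)$, $u^t$ for $j=2t+1$.
Stack the blocks $R_\theta(t,s)$, $s<t$, vertically into $R_{2t}$, and the blocks
$R_g(t,s)$, $s\le t$, into $R_{2t+1}$. Let $C_j$ be the covariance of a row of
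$\xi_{[j]}$. Then \eqref{eq:nu}--\eqref{eq:sc} read
\begin{gather}
\bar x_j=f_j(\bar y_{[j-1]}),\qquad\bar y_j=\xi_j+\bar x_{[j-1]}R_j,\label{eq:eff}\\
C_j=\frac1d\,\E\big[\bar x_{[j]}^\top\bar x_{[j]}\big]+o(1),\qquad
R_j=\frac1d\sum_i\E\Big[\frac{\partial(\bar x_j)_i}{\partial(\xi_{[j-1]})_i}\Big]+o(1).
\label{eq:ker}
\end{gather}
Recursion \eqref{eq:eff} defines $\bar y_{[j]}$ and $\bar x_{[j+1]}$ as functions of
$\xi_{[j]}$, and we shall evaluate these functions at other arguments too. We collect
them in the map
\[
T_j=[\,\bar y_{[j]}\,|\,\bar x_{[j+1]}\,].
\]
Sums, compositions and multiplications by the $R_j$ preserve the regularity in (A3).
Thus, under (A3.a), $f_j$ and $T_j$ are PL in their argument and the side
information, with norm $O(\sqrt d)$ at the origin. Under (A3.b), each of their rows
is a fixed PL function of $R_1,\dots,R_j$ and of the corresponding rows of the
argument, of the side information and, if there are $d$ rows, of $v^0$.

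\subsection{A first example: one gradient step}\label{sec:ex}

Take $q=1$ and a deterministic $g^0$. Write $w^0=\sqrt d\,ea$, with $e$ a unit vector
and $a$ a scalar. Then $z=\sqrt d\,Xe$ is standard Gaussian, $r^0=za$, and
\[
X^\top g^0(r^0)=(I-ee^\top)X^\top g^0(za)+\sqrt d\,e\;\frac{z^\top g^0(za)}{d}.
\]
Since $X(I-ee^\top)$ is independent of $z$, the first term is Gaussian given $z$. It
plays the role of $u^0$. In the second term, concentration and integration by parts
in $z$ give $z^\top g^0(za)/d\eqP a\Gamma^0$. The factor $a$ comes from the chain
rule, and it turns the second term into $\sqrt d\,ea\Gamma^0=w^0\Gamma^0$. We did not
divide by $a$, which may vanish. At later steps $a$ becomes a random matrix that
depends on $z$. Lemma~\ref{lem:root} will show that this makes no difference.

\subsection{The general case}\label{sec:gen}

Apply the Gram--Schmidt procedure to the columns of $x_0,x_2,\dots$, and separately
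to those of $x_1,x_3,\dots$. When a column lies in the span of the vectors already
constructed, use in its place the first coordinate vector outside this span. For $d$
large, this gives blocks $E_j$ of $q$ columns, measurable functions of $x_{[j]}$,
such that $E_{[j]}$ has orthonormal columns and
\begin{equation}\label{eq:qr}
x_{[j]}=\sqrt d\,E_{[j]}A_j,\qquad A_j^\top A_j=\frac1d\,x_{[j]}^\top x_{[j]}.
\end{equation}
The square matrix $A_j$ is upper triangular, possibly singular, and has $A_{j-2}$ as
its leading block. Let $a_j=E_{[j]}^\top x_j/\sqrt d$ be its last $q$ columns.

\begin{lemma}[Decomposition]\label{lem:dec}
On an enlarged probability space, there are independent standard Gaussian matrices
$Z_0,Z_1,\dots$, independent of the side information, such that
\begin{equation}\label{eq:dec}
y_j=Z_{[j]}a_j+\sqrt d\,E_{[j-1]}\,\frac{Z_{[j-1]}^\top x_j}{d}+\Delta_j,
\qquad\norm{\Delta_j}\le O_P(1)\,\norm{a_j}.
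\end{equation}
\end{lemma}

\begin{proof}
Let $P_j=E_{[j]}E_{[j]}^\top$, with $P_j=0$ for $j<0$, and $P_j^\perp=I-P_j$. We
remove from the data matrix one block of directions at a time:
\[
H_0=\sqrt d\,X,\qquad Y_j=H_jE_j,\qquad H_{j+1}=(H_j-Y_jE_j^\top)^\top.
\]
By induction, $H_j=\sqrt d\,P_{j-1}^\perp X_jP_{j-2}^\perp$ and
$\sqrt d\,X_j=Y_{[j]}E_{[j]}^\top+E_{[j-1]}Y_{[j-1]}^\top+H_{j+1}^\top$. Since
$H_{j+1}^\top x_j=0$, identity \eqref{eq:dec} holds with $Y$ in place of $Z$ and no
error term. Take fresh standard Gaussian matrices $Z'_j$ and put
$Z_j=Y_j+P_{j-1}Z_j'$. Then $\E\norm{Z_j-Y_j}^2\le jq^2$, which gives
\eqref{eq:dec}.

It remains to find the law of the $Z_j$. Let $\cF_j$ be generated by the side
information and by $(Y_l,Z'_l)_{l<j}$. By \eqref{eq:alg} and the exact identity just
proved, $x_j$ and $E_j$ are $\cF_j$-measurable, by induction on $j$. We claim that,
given $\cF_j$, the matrix $H_j$ has the law of $P_{j-1}^\perp GP_{j-2}^\perp$, where
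$G$ is a fresh standard Gaussian matrix. This is true for $j=0$. If it is true for
$j$, then given $\cF_j$ the pair $(Y_j,H_{j+1}^\top)$ has the law of
$(P_{j-1}^\perp GE_j,\,P_{j-1}^\perp GP_j^\perp)$. Its two components are independent
because $P_j^\perp E_j=0$, which proves the claim for $j+1$. Also, $GE_j$ is standard
Gaussian, so $Z_j$ is standard Gaussian given $\cF_j$. As $Z_j$ is
$\cF_{j+1}$-measurable, the lemma follows.
\end{proof}

The first term of \eqref{eq:dec}, $\zeta_j=Z_{[j]}a_j$, will be the noise. By
triangularity, $\zeta_{[j]}=Z_{[j]}A_j$. This matrix need not be Gaussian, because
$A_j$ depends on $Z_{[j]}$. The next lemma lets us ignore this dependence.

\begin{lemma}[Random square roots]\label{lem:root}
Write $Z=Z_{[j]}$. Let $A$ be any random square matrix, on the same probability
space, such that $A^\top A\eqP C_j$. Then $\norm{T_j(ZA)}=O_P(\sqrt d)$ and, for
every scalar PL function $\Psi$,
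\begin{equation}\label{eq:root}
\Psi\big(T_j(ZA)\big)\eqP\E\,\Psi\big(T_j(\xi_{[j]})\big),\qquad
\frac1d\,Z^\top\bar x_{j+1}(ZA)\eqP AR_{j+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cB$ be the set of square matrices $B$ with $B^\top B=C_j$. Suppose first that
$A$ is a deterministic element of $\cB$, so that $ZA$ has the law of $\xi_{[j]}$. The
left-hand sides of \eqref{eq:root} are PL functions of a matrix with independent rows
and bounded moments. Under (A3.a) this matrix consists of $Z$ and the side
information entering $T_j$, and under (A3.b) it is $[Z\,|\,T_j(ZA)]$. By
Lemma~\ref{lem:conc} they concentrate around their means. The first mean is
$\E\,\Psi(T_j(\xi_{[j]}))$. The second is $AR_{j+1}+o(1)$, by Lemma~\ref{lem:stein}
and \eqref{eq:ker}.

Now let $A$ be random, and note that $A=O_P(1)$. For $B,B'$ in a fixed ball, the
regularity of $T_j$ gives
\[
\norm{T_j(ZB)}\le K\sqrt d,\qquad\norm{T_j(ZB)-T_j(ZB')}\le K\sqrt d\,\norm{B-B'},
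\]
with $K=O_P(1)$ not depending on $B,B'$. This proves the norm bound, and shows that
the errors in \eqref{eq:root} are Lipschitz functions of $A$ on the ball, with a
constant $K'=O_P(1)$. Write the polar decomposition $A=Q(A^\top A)^{1/2}$, with $Q$
orthogonal. Since $QC_j^{1/2}\in\cB$,
\[
\operatorname{dist}(A,\cB)\le\norm{(A^\top A)^{1/2}-C_j^{1/2}}=o_P(1),
\]
because the square root is uniformly continuous on bounded sets of positive
semidefinite matrices. For each $\delta>0$, the set $\cB$ has a deterministic
$\delta$-net of bounded cardinality, and the first paragraph applies to each of its
points. The errors at $A$ are therefore at most $K'\delta+o_P(1)$. Let $\delta\to0$.
\end{proof}

We now prove by induction on $j$ that the algorithm follows the effective recursion
driven by $\zeta$:
\begin{equation}\label{eq:H}
A_j^\top A_j\eqP C_j\qquad\text{and}\qquad
[\,y_{[j]}\,|\,x_{[j+1]}\,]\approx T_j(\zeta_{[j]}).
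\end{equation}

\paragraph{Initialization}
We have $x_0=\bar x_0=v^0$, so $A_0^\top A_0=C_0+o(1)$. Also $Z_0=\sqrt d\,XE_0$, so
$y_0=\zeta_0$ and the second statement is an equality.

\paragraph{Induction}
Let $j\ge1$ and assume \eqref{eq:H} for smaller indices. In particular
$x_{[j]}\approx\bar x_{[j]}(Z_{[j-1]}A_{j-1})$, and Lemma~\ref{lem:root} applies to
$A_{j-1}$. Normalized inner products of columns are PL, so \eqref{eq:qr},
\eqref{eq:root} and \eqref{eq:ker} give
\[
A_j^\top A_j=\frac1d\,x_{[j]}^\top x_{[j]}\eqP C_j,\qquad
\frac1d\,Z_{[j-1]}^\top x_j\eqP A_{j-1}R_j.
\]
Hence $a_j=O_P(1)$, and \eqref{eq:dec} becomes
\[
y_j\approx\zeta_j+\sqrt d\,E_{[j-1]}A_{j-1}R_j=\zeta_j+x_{[j-1]}R_j.
\]
This is the effective recursion \eqref{eq:eff}. Together with \eqref{eq:H} at index
$j-2$ (or with $x_0=\bar x_0$ if $j=1$), it gives
$y_{[j]}\approx\bar y_{[j]}(\zeta_{[j]})$. Applying $f_{j+1}$ to both sides gives
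$x_{j+1}\approx\bar x_{j+1}(\zeta_{[j]})$. Under (A3.a) this last step is the PL
inequality, since both arguments have norm $O_P(\sqrt d)$. Under (A3.b) it is
Lemma~\ref{lem:mom}. This proves \eqref{eq:H}.

\paragraph{End of the proof}
By \eqref{eq:H} and Lemma~\ref{lem:root}, every scalar PL function of
$[\,y_{[j]}\,|\,x_{[j+1]}\,]$ is within $o_P(1)$ of its expectation at
$T_j(\xi_{[j]})$. As $x_{[2t]}=[w^0|\cdots|w^t]$ and $y_{[2t]}=[r^0|\cdots|r^t]$,
this is the conclusion of Theorem~\ref{thm:main}.

Finally, \eqref{eq:ker} without its $o(1)$ terms defines $(C_j,R_j)$ from the kernels
of smaller index. The matrix $C_j$ so defined is positive semidefinite and extends
$C_{j-2}$. Both $C_j$ and $R_j$ are bounded by induction, because PL functions and
their derivatives grow polynomially. This proves the existence statement.\qed

\section{Conclusion}

The discrete-time DMFT equations follow from a Gram--Schmidt decomposition of the
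data matrix, concentration uniformly over the square roots of a covariance, and one
integration by parts. The rank of the covariance plays no role, because the
coefficients $A_j$ enter only through $A_j^\top A_j$ and $E_{[j]}A_j$. The argument
is limited to Gaussian data and to a fixed number of steps.

\appendix

\section{Useful probability results}\label{app:prob}

We quote two classical inequalities for $N$ independent random variables. First, if
changing one variable changes a function $D$ by at most $1$, then
$\operatorname{Var}D\le N/2$ (Efron--Stein, \cite[Chapter~3]{BLM13}). Second, for
centered real variables $S_i$ and $p\ge2$,
\begin{equation}\label{eq:mz}
\E\Big|\sum_iS_i\Big|^p\le c_p\,N^{p/2-1}\sum_i\E|S_i|^p
\end{equation}
(Marcinkiewicz--Zygmund, \cite[Section~10.3]{CT97}, followed by Jensen).

For Gaussian rows, the next lemma is the usual consequence of the Poincar\'e
inequality. The general form accommodates side information and case (A3.b).

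\begin{lemma}[Concentration]\label{lem:conc}
Let $V$ have $N\in\{n,d\}$ independent rows, with $\frac1d\sum_i\E\norm{V_i}^p$
bounded for every $p\geq1$. Then $\Psi(V)\eqP\E\,\Psi(V)$ for every scalar PL
function $\Psi$.
\end{lemma}

\begin{proof}
We may assume $\Psi(0)=0$. Then $\Psi(V)$ is bounded in $L^2$, so it suffices to show
that $\Psi(V)\eqP\mu$ for a median $\mu$. Fix $\delta\le1/4$ and choose $M$ such that
$V$ lies in $\mathcal K=\{v:\sum_i\norm{v_i}^4\le Md\}$ with probability at least
$1-\delta$. Let $D$ be the least number of rows of $V$ that must be changed to obtain
a point $v\in\mathcal K$ with $\Psi(v)\le\mu$. Then $\mathbb P(D=0)\ge1/4$, so
$(\E D)^2\le4\operatorname{Var}D\le2N$. When $V\in\mathcal K$, the Cauchy--Schwarz
inequality gives
\[
\norm{V-v}^2\le D^{1/2}\Big(\sum_i\norm{V_i-v_i}^4\Big)^{1/2}
\le(16MdD)^{1/2}=o_P(d),
\]
and therefore $\Psi(V)\le\mu+o_P(1)$. Apply the same argument to $-\Psi$, and let
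$\delta\to0$.
\end{proof}

\begin{lemma}[Stein's lemma]\label{lem:stein}
Let $F:\R^{N\times m}\to\R^{N\times q}$ be locally Lipschitz, with a constant of
polynomial growth. Let $Z$ be standard Gaussian, let $B$ be any deterministic
$m\times m$ matrix, and put $\xi=ZB$. Then
\[
\E\big[Z^\top F(ZB)\big]=B\sum_i\E\Big[\frac{\partial F_i}{\partial\xi_i}(\xi)\Big].
\]
This holds for the derivative along the support, and also for the ordinary derivative
if $F$ is almost surely differentiable at $\xi$.
\end{lemma}

\begin{proof}
The map $Z\mapsto F(ZB)$ is locally Lipschitz, so one-dimensional Gaussian
integration by parts gives
$\E[Z_{ik}F_{il}(ZB)]=\E[\partial_{Z_{ik}}(F_{il}(ZB))]$. Where $F$ is
differentiable, the chain rule identifies this derivative with the $(k,l)$ entry of
$B\,\partial F_i/\partial\xi_i$. Sum over $i$. Since $B\Pi=B$, the same argument
applies to $F(\,\cdot\,\Pi)$.
\end{proof}

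When $F$ depends on the side information, we apply this lemma conditionally on it.

\section{Separable updates of polynomial growth}\label{app:mom}

A map such as the entrywise square does not preserve the relation $\approx$, because
a small error may be carried by a few rows. We rule this out here. Call $V$
\emph{tame} if $\frac1d\sum_i\norm{V_i}^p=O_P(1)$ for every $p\ge2$. Under (A3.b),
$v^0$, the side information and the $Z_j$ are tame. Tameness is preserved by row-wise
PL maps and by right multiplication by $O_P(1)$ matrices. In particular,
$T_j(\zeta_{[j]})$ is tame as soon as $A_j=O_P(1)$.

\begin{lemma}\label{lem:mom}
Under (A3.b), $y_{[j]}$ is tame, and $f_{j+1}(y_{[j]})\approx f_{j+1}(y')$ for every
tame $y'\approx y_{[j]}$.
\end{lemma}

\begin{proof}
The second statement follows from the first. Indeed, write $y=y_{[j]}$ and
$f=f_{j+1}$. Row by row, $\norm{f(y)_i-f(y')_i}^2\le\pi_i\norm{y_i-y'_i}$, where
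$\pi_i$ is a fixed polynomial in $\norm{y_i}+\norm{y'_i}$. By the Cauchy--Schwarz
inequality, $\norm{f(y)-f(y')}^2\le(\sum_i\pi_i^2)^{1/2}\norm{y-y'}=o_P(d)$.

For the first statement we repeat the main induction, with response kernels adapted
to the sample so that the errors are much smaller. Write $V\prec\beta$ if
$\norm V=O_P(d^\varepsilon\beta)$ for every $\varepsilon>0$. A matrix $V\prec1$ is
tame, and a tame matrix satisfies $\max_i\norm{V_i}\prec1$. It therefore suffices to
construct random matrices $\hat R_1,\hat R_2,\dots$ such that
\begin{equation}\label{eq:M}
A_j,\hat R_j=O_P(1),\qquad
[\,y_{[j]}\,|\,x_{[j+1]}\,]-T_j(\zeta_{[j]};\hat R)\prec1,
\end{equation}
where $T_j(\,\cdot\,;\hat R)$ is defined by \eqref{eq:eff} with $\hat R$ in place of
$R$. For $j=0$ the difference vanishes. Let $j\geq1$ and assume \eqref{eq:M} for
smaller indices. Then $x_{[j]}$ is tame, so $A_j=O_P(1)$.

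Write $Z=Z_{[j-1]}$. For a deterministic parameter
$\lambda=(B,R'_1,\dots,R'_{j-1})$, put
\[
U(\lambda)=\frac1d\,Z^\top\bar x_j(ZB;R').
\]
This is an average of independent terms. For $\lambda$ in a fixed ball,
\eqref{eq:mz} gives $\E\norm{U-\E U}^p=O(d^{-p/2})$ for every $p\ge2$, and the
Lipschitz constant of $U$ on the ball has bounded expectation. The ball has a
$d^{-1/2}$-net of polynomial size. Markov's inequality with $p$ large and a union
bound give
\[
\sup_\lambda\norm{U(\lambda)-\E U(\lambda)}\prec d^{-1/2}
\]
on the ball. By Lemma~\ref{lem:stein}, with derivatives along the support, the
equation $\E U(\lambda)=B\rho$ has a solution $\rho$ that is bounded uniformly over
the ball. Let $\rho(\lambda)$ be its solution of least norm, and set
$\hat R_j=\rho(A_{j-1},\hat R_1,\dots,\hat R_{j-1})$. The argument of $\rho$ is
$O_P(1)$, so $\hat R_j=O_P(1)$. Using \eqref{eq:M} at index $j-1$ and
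$\norm Z=O_P(\sqrt d)$, we get
\[
\frac1d\,Z^\top x_j-A_{j-1}\hat R_j\prec d^{-1/2}.
\]
Now \eqref{eq:dec} gives $y_j-\zeta_j-x_{[j-1]}\hat R_j\prec1$. With \eqref{eq:M} at
index $j-2$ (or $x_0=\bar x_0$), this gives
$y_{[j]}-\bar y_{[j]}(\zeta_{[j]};\hat R)\prec1$. Both matrices are then tame, so
their largest rows are $\prec1$. Applying $f_{j+1}$ thus multiplies the error by a
factor $\prec1$, which proves \eqref{eq:M}.
\end{proof}

\section{Details on the assumptions}\label{app:hyp}

We give the three examples announced in Remark~\ref{rem:comp}. In all of them $q=1$,
and $\mathbf 1$ is the all-ones vector.

\paragraph{Moments of the initialization}
Take $g^t=\mathbf 1$ and $h^t=w^t\sin(w^t)$ entrywise, which is row-wise PL with
$k=2$. Let $v^0=(\kappa,0,\dots,0)^\top$, with $\kappa\in2\pi\mathbb Z$ and
$\kappa/\sqrt d\to1$, so that $\norm{v^0}^2/d\to1$. With $u=X^\top\mathbf 1$, the
first entry of the iterate $w^2$ is $(\kappa+u_1)(1+\sin u_1)+u_1$. The PL observable
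$w^2_1/\sqrt d$ therefore has a non-constant limit in law. So (A4) alone does not
suffice for separable updates that are not Lipschitz.

\paragraph{Existence of the limits}
Take $v^0=\mathbf 1$, $h^0(v)=(-1)^dv$, and all other updates zero. The assumptions
of \cite{GTMKZ} hold, but $\norm{\theta^1}^2/d$ alternates between $0$ and $4$. The
existence of the limits is thus an implicit hypothesis there.
Theorem~\ref{thm:main} applies whether or not they exist.

\paragraph{Derivatives}
Take $v^0=0$, $g^t=\mathbf 1$, $h^0=h^1=h^2=0$, and let $h^3$ be the entrywise median
of $v^1,v^2,v^3$. Then $w^4=5X^\top\mathbf 1$, and the average entry of $r^4$ tends
to $5$. In the effective process all the $u^s$ are equal, and
$\theta^4=u^0+u^1+u^2+u^3+\operatorname{med}(u^0,u^1,u^2)$. On the diagonal the
median is not differentiable, but its three partial derivatives exist and vanish.
Using them would predict the average $\sum_sR_\theta(4,s)=4$. Differentiating along
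the support gives the correct value $5$.

\end{document}
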